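\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,multirow,tcolorbox,times}
\usepackage[margin=1.15in]{geometry}
\usepackage[round]{natbib}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newcommand{\mb}{\mathbf}
\newcommand{\A}{\mb{A}}\newcommand{\B}{\mb{B}}\newcommand{\bC}{\mb{C}}
\newcommand{\D}{\mb{D}}\newcommand{\E}{\mb{E}}\newcommand{\bG}{\mb{G}}
\newcommand{\bH}{\mb{H}}\newcommand{\I}{\mb{I}}\newcommand{\J}{\mb{J}}
\newcommand{\K}{\mb{K}}\newcommand{\bL}{\mb{L}}\newcommand{\N}{\mb{N}}
\newcommand{\bP}{\mb{P}}\newcommand{\Q}{\mb{Q}}\newcommand{\bS}{\mb{S}}
\newcommand{\bU}{\mb{U}}\newcommand{\V}{\mb{V}}\newcommand{\W}{\mb{W}}
\newcommand{\X}{\mb{X}}\newcommand{\Z}{\mb{Z}}
\newcommand{\Sig}{\mb{\Sigma}}\newcommand{\Om}{\mb{\Omega}}
\newcommand{\Gam}{\mb{\Gamma}}\newcommand{\Th}{\mb{\Theta}}
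\newcommand{\Del}{\mb{\Delta}}
\newcommand{\fro}{\mathsf{F}}\newcommand{\dd}{\mathsf{d}}
\newcommand{\cO}{\mathcal{O}}\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{Tr}
\DeclareMathOperator{\diag}{diag}

\title{\textbf{On the Optimal Iteration Complexity of Scaled Gradient Descent\\ for Matrix Factorization}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\citet{li2024} proved that scaled gradient descent (ScaledGD) with Nystr\"om initialization factorizes a positive semidefinite matrix of rank at most $r$ and condition number $\kappa$ in $\cO(\kappa^3\sqrt r\log\kappa+\log\log(1/\epsilon))$ iterations. We show that a different choice of step sizes removes the condition number altogether: $2\log_2\log(r/\epsilon)+\cO(1)$ iterations suffice for every such matrix. For accuracy polynomially small in $r$, this count is optimal up to an additive constant. Once $r$ is at least of order $(\log\log(1/\epsilon))^2$, it remains optimal against arbitrary real step sizes chosen with full knowledge of the target and of the initial point. We also remove the assumption on the rank. For targets of rank above $r$, an explicit schedule reaches the best rank-$r$ approximation with only a doubly logarithmic dependence on the condition number, and every constant step size in $(0,1)$ converges to a global minimizer almost surely.
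\end{abstract}

\section{Introduction}

Preconditioning is meant to make an optimizer insensitive to the conditioning of its problem. For low-rank factorization, known guarantees achieve this at a linear rate, while the known quadratic rate begins only after a phase whose length is polynomial in the condition number. This work shows that \textit{the same algorithm from the same initial point can be both doubly logarithmic in the accuracy and free of the condition number}, and determines how many iterations it needs.

We study the symmetric problem $\min_{\X}\|\X\X^\top-\A\|_\fro^2$, where $\A\in\R^{m\times m}$ is positive semidefinite (PSD) and $\X\in\R^{m\times r}$. Following \citet{li2024}, we call it exact-, over- or under-parametrized (EP, OP, UP) when $r$ is equal to, above or below $\rank(\A)$.

The main theorem of \citet{li2024} concerns ScaledGD \citep{tong2021} started from a Nystr\"om sketch $\X_0=\A\Om$. In the EP and OP settings, it takes $\cO(\kappa^3\sqrt r\log\kappa)$ small steps to enter a region of quadratic convergence. More recently, \citet{ma2026} obtained a bound free of $\kappa$ for a simplified version of Muon, at the price of $\cO(\log(1/\epsilon))$ iterations. For UP, \citet{li2024} establish a necessary condition for optimality, which they call weak optimality, and \citet{jedra2025} prove global convergence when $r=1$. Tab.~\ref{tab} compares these results with ours. Our contributions are as follows.

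\begin{table}[t]
\centering\small
\renewcommand{\arraystretch}{1.35}
\caption{Iterations to reach error $\epsilon$ in symmetric matrix factorization. Our entries assume constant failure probability and initialization scale. Here $\rho=\sigma_{r+1}(\A)/\sigma_r(\A)$ and $L=\cO(\log\kappa+\log^2m/(1-\rho))$. The starred result is for matrix sensing, and is quoted from the comparison in \citet{li2024}.}
\label{tab}
\begin{tabular}{c|c|c|c}
\toprule
setting & alg. & ref. & rate\\
\midrule
\multirow{4}{*}{EP, OP}
& ScaledGD-$\lambda$* & \citep{xu2023} & $\cO(\log^2\kappa+\log(1/\epsilon))$\\
& Muon & \citep{ma2026} & $\cO(\log(1/\epsilon))$\\
& ScaledGD & \citep{li2024} & $\cO(\kappa^3\sqrt r\log\kappa+\log\log(1/\epsilon))$\\
& ScaledGD & \textbf{Theorem \ref{thm.main}} & $2\log_2\log(r/\epsilon)+\cO(1)$\\
\midrule
EP & ScaledGD & \textbf{Theorem \ref{thm.lower}} & at least $2\log_2\log(1/\epsilon)-\cO(1)$\\
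\midrule
\multirow{4}{*}{UP}
& ScaledGD & \citep{li2024} & $\cO(\frac r\epsilon\log\frac1\epsilon)$, to weak optimality\\
& ScaledGD & \citep{jedra2025} & $\cO(\frac1{1-\rho}\log\frac1{(1-\rho)\epsilon})$, for $r=1$\\
& ScaledGD & \textbf{Theorem \ref{thm.up}} & $\cO\big(\frac{\log(mL/\epsilon)}{\log(1/\rho)}+\log L+\log\log\frac r\epsilon\big)$\\
& ScaledGD & \textbf{Theorem \ref{thm.const}} & asymptotically linear, any constant $\eta\in(0,1)$\\
\bottomrule
\end{tabular}
\end{table}

\begin{itemize}
\item \textbf{No condition number.} With explicit step sizes, ScaledGD solves EP and OP problems in $2\log_2\log(r/\epsilon)+\cO(1)$ iterations, uniformly in $\kappa$. One universal sequence, which has no parameters, achieves the same order.
\item \textbf{Matching lower bounds.} The leading term is optimal, including the factor $2$. We also determine the complexity when the step sizes are chosen in hindsight. It is of order $\min\{r,\log\log(1/\epsilon)\}$, and for moderately large $r$ hindsight saves only $\cO(1)$ iterations.
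\item \textbf{Targets of any rank.} For UP problems we replace weak optimality by global optimality for every $r$. The guarantee is non-asymptotic for scheduled steps, and holds almost surely for constant steps.
\end{itemize}

\textbf{Notation.} We write $\|\cdot\|$ and $\|\cdot\|_\fro$ for the spectral and Frobenius norms, $(\cdot)^\dagger$ for the pseudo-inverse, and $\sigma_i(\cdot)$ for the singular values in decreasing order. Logarithms are natural unless a base is shown. The Lebesgue measure of $\mathcal S\subset\R$ is $|\mathcal S|$, and $x_+=\max\{x,0\}$. For an invertible matrix $\W$, let $\dd(\W):=\max_i|\log\sigma_i(\W)|$.

\subsection{Related works}

\textbf{Preconditioned factorization.} \citet{tong2021} proved local linear convergence of ScaledGD at a rate free of $\kappa$. Random initialization is treated by \citet{jia2023} and \citet{xu2023}. We take from \citet{li2024} the Nystr\"om initialization and the observation that it confines the iterates to the column space of $\A$. \citet{jedra2025} relate the iteration for $r=1$ to Heron's method. They compute further eigenvectors one at a time by deflation, with a stated bound that involves each of the first $r$ eigengaps. We analyze the iteration on all $r$ columns at once.

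\textbf{Scaled Newton iterations.} Our analysis identifies whitened ScaledGD with Newton's iteration for the polar decomposition \citep{higham1986}. The scalar recursion behind our schedule is the classical optimal scaling of Newton's method \citep{rutishauser1963,ninomiya1970,byers2008,nakatsukasa2016}. \citet{gawlik2019} used it to approximate $\sqrt x$ on all of $[0,1]$ with $2\log_2\log(1/\epsilon)+\cO(1)$ compositions. Lemma~\ref{lem.scalar} is a variant of their estimates, and we claim no novelty for it. The new step in Theorem~\ref{thm.main} is the reduction of the factorization error to such a scalar problem without losing any factor of $\kappa$, although $\X_t\X_t^\top$ and $\A$ do not commute.

\textbf{Other tools.} Our lower bound combines the logarithmic integral of \citet{newman1964} with the counting of sign patterns, as used in learning theory by \citet{goldberg1995}. For constant steps we derive a monotone quantity, and then follow the convergence argument of \citet{absil2005} and the saddle avoidance strategy of \citet{lee2016}.

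\section{The power of step sizes for symmetric matrix factorization}

\subsection{Preliminaries}

For $r\le m$, consider
\begin{equation}\label{eq.prob}
\min_{\X\in\R^{m\times r}}\ \tfrac14\|\X\X^\top-\A\|_\fro^2 .
\end{equation}
Let $r_A=\rank(\A)$, and let $\A=\Q\Sig\Q^\top$ be a compact eigendecomposition with $\Sig=\diag(\sigma_1,\dots,\sigma_{r_A})$. As in \citet{li2024}, we normalize $1=\sigma_1\ge\dots\ge\sigma_{r_A}=1/\kappa$. ScaledGD with step sizes $\eta_t$ is
\begin{equation}\label{eq.sgd}
\X_{t+1}=\X_t-\eta_t(\X_t\X_t^\top-\A)\X_t(\X_t^\top\X_t)^\dagger
=(1-\eta_t)\X_t+\eta_t\A(\X_t^\dagger)^\top ,
\end{equation}
and Nystr\"om initialization is
\begin{equation}\label{eq.init}
\X_0=\A\Om,\qquad \Om\in\R^{m\times r}\text{ with i.i.d.\ }\mathcal N(0,\xi^2)\text{ entries},\quad\xi>0 .
\end{equation}
Unless stated otherwise, $\X_t$ is generated by \eqref{eq.sgd} and \eqref{eq.init}. Its columns lie in the column space of $\A$, so we can define the \textit{whitened iterate} $\Z_t\in\R^{r_A\times r}$ by
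\[
\X_t=\Q\Sig^{1/2}\Z_t,\qquad \Z_0=\Sig^{1/2}\Gam,\qquad \Gam:=\Q^\top\Om .
\]
Throughout, $\epsilon,\delta\in(0,1)$ are the accuracy and the failure probability, and $R_j:=3j^{3/2}/\delta$.

\subsection{Landen warm-up}

Our schedule has a range parameter $L\ge1$ and an accuracy parameter $\theta\in(0,1/4]$. It is generated by the Landen transformation $\ell\mapsto2\sqrt\ell/(1+\ell)$.
\begin{tcolorbox}[colback=gray!10]
\textbf{Landen warm-up $\mathcal W(L,\theta)$.} Take $T(L,\theta):=1+\lceil\log_2L\rceil+\lceil\log_2\log(1/\theta)\rceil$ steps with
\[
\eta_t=\frac{\ell_t}{1+\ell_t},\qquad \ell_0=1,\qquad\ell_1=e^L,\qquad \ell_{t+1}=\frac{2\sqrt{\ell_t}}{1+\ell_t}\quad(t\ge1).
\]
\end{tcolorbox}
\noindent All these steps lie in $(0,1)$. From $t=2$ on, they increase toward $1/2$. Their effect is described by the scalar maps
\[
f_\eta(z):=(1-\eta)z+\eta/z,\qquad F_t:=f_{\eta_{t-1}}\circ\dots\circ f_{\eta_0},\qquad F_0(z):=z .
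\]

\begin{lemma}\label{lem.scalar}
i) For $\eta\in[0,1]$, the map $y\mapsto\log f_\eta(e^y)$ is $1$-Lipschitz and fixes $0$.

ii) If $\eta_0,\dots,\eta_{t-1}\in[0,1]$ contain $\mathcal W(L,\theta)$ as a consecutive block, then
\begin{equation}\label{eq.scalar}
|\log F_t(z)|\le(|\log z|-L)_++\theta\qquad\text{for all }z>0 .
\end{equation}
\end{lemma}

\subsection{Landen warm-up in the exact- and over-parametrized settings}

Suppose that $r_A\le r$. Then $\Gam$ has full row rank almost surely, and ScaledGD acts on each singular value of $\Z_0$ separately.

\begin{lemma}\label{lem.decouple}
Let $\Gam$ have full row rank, and let $\Z_0=\bU\diag(s_i)\V^\top$ be a compact SVD. For any real step sizes with $F_j(s_i)\ne0$ for all $i$ and all $j<t$, we have $\Z_t=\bU\diag(F_t(s_i))\V^\top$ and
\begin{equation}\label{eq.weighted}
\|\X_t\X_t^\top-\A\|_\fro\le\sum_{i=1}^{r_A}\min\big\{1,\,s_i^2\|\Gam^\dagger\|^2\big\}\,\big|F_t(s_i)^2-1\big| .
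\end{equation}
\end{lemma}

An ill-conditioned target produces small values $s_i$, which are slow to move to $1$. By \eqref{eq.weighted}, these values enter the error with weight proportional to $s_i^2$. By \eqref{eq.scalar}, the warm-up keeps $s_iF_t(s_i)$ below $e^{\theta-L}$ whenever $s_i<e^{-L}$. Hence they need not converge at all, and this removes $\kappa$.

\begin{theorem}[Convergence free of the condition number]\label{thm.main}
Let $r_A\le r$, and define
\[
L_*:=\log R_r+|\log\xi|+\tfrac12\log\min\{\kappa,\,3r/\epsilon\}.
\]
With probability at least $1-\delta$, we have $\|\X_t\X_t^\top-\A\|_\fro\le\epsilon$ in each of the following cases, simultaneously for all $\epsilon\in(0,1)$.
\begin{enumerate}
\item[i)] (Warm-up.) The steps are $\mathcal W(L,\epsilon/(4r))$ for any $L\ge L_*$, and $t$ is its length. Thus
\[
t\le\log_2L+\log_2\log(4r/\epsilon)+3 .
\]
\item[ii)] (Universal schedule.) The steps are the concatenation of $\mathcal W(L_j,e^{-L_j})$ with $L_j=2^{2^j}$ for $j=0,1,\dots$, and $t\ge10\log_2\max\{L_*,\log(4r/\epsilon),2\}$.
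\item[iii)] (Constant step.) All steps equal $1/2$, and $t\ge L_*/\log2+\log_2\log(16r/\epsilon)$.
\end{enumerate}
\end{theorem}

The choice $L=\log R_r+|\log\xi|+\frac12\log(3r/\epsilon)$ is valid for every $\kappa$. For constant $\xi$ and $\delta$, it gives $2\log_2\log(4r/\epsilon)+\cO(1)$ iterations. For example, let $r=100$, $\xi=1$ and $\delta=0.01$. Then $12$ iterations reach $\epsilon=10^{-12}$, whatever the values of $m$ and $\kappa$. Part ii) needs no knowledge of $\kappa$, $r$, $\xi$, $\delta$ or $\epsilon$. Part iii) shows that the small steps of \citet{li2024} can simply be omitted, which already reduces their $\kappa^3\sqrt r\log\kappa$ to $\cO(\log(\kappa r))$.

\textbf{Extension to Gaussian initialization.} \citet{li2024} observed only linear convergence from small random initialization. One unit step restores the fast rate. Indeed, let $\X_0$ have i.i.d.\ $\mathcal N(0,\xi^2)$ entries and take $\eta_0=1$. Then $\X_1=\A(\X_0^\dagger)^\top$ is a sketch with $\Gam=\Q^\top\X_0(\X_0^\top\X_0)^{-1}$. By Lemma~\ref{lem.gauss}, with probability at least $1-2\delta$,
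\[
\|\Gam\|\le\|\X_0^\dagger\|\le R_m/\xi,\qquad \sigma_{r_A}(\Gam)\ge\sigma_{r_A}(\Q^\top\X_0)/\|\X_0\|^2\ge1/(\xi R_m^3).
\]
The proof of Theorem~\ref{thm.main} uses only such bounds on $\Gam$. It therefore applies from $\X_1$ on, with $R_m^3$ in place of $R_r$.

\subsection{Lower bounds in the exact-parametrized setting}

Classical lower bounds for rational approximation concern the worst point of an interval. ScaledGD only has to be accurate at $r$ random points, and a line search could adapt to them. In fact, the choice $\eta_t=z/(1+z)$ with $z=F_t(s_{t+1})$ sends $z$ to the fixed point $1$. Steps chosen in hindsight therefore terminate exactly after $r$ iterations, a phenomenon known for scaled Newton iterations \citep{kenney1992}. The next theorem limits what any such rule can gain.

\begin{theorem}[Optimality]\label{thm.lower}
There is an absolute constant $\epsilon_0>0$ with the following property. Let $\epsilon\le\epsilon_0$ and $2\le r\le\min\{m,\epsilon^{-1/32}\}$, and put $T_*:=2\log_2\log(1/\epsilon)$. Let $\mathcal A$ be the set of $m\times m$ PSD matrices of rank $r$ and spectral norm $1$.
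\begin{enumerate}
\item[i)] (Steps fixed in advance.) For every $\xi>0$ and all real $\eta_0,\dots,\eta_{T-1}$ with $T\le T_*-16$, there is $\A\in\mathcal A$ such that $\|\X_T\X_T^\top-\A\|_\fro>\epsilon$ with probability at least $0.9$.
\item[ii)] (Steps chosen in hindsight.) Write $\Om=\xi\Om_0$ with $\Om_0$ standard Gaussian. There is $\A\in\mathcal A$ such that, with probability at least $0.9$ over $\Om_0$, we have $\|\X_T\X_T^\top-\A\|_\fro>\epsilon$ simultaneously for all $\xi>0$, all real step sizes, and all
\[
T\le\frac{r}{r+4T_*}\,T_*-21 .
\]
\end{enumerate}
\end{theorem}

In this range of $r$, and for constant $\xi$ and $\delta$, Theorem~\ref{thm.main} uses $T_*+\cO(1)$ steps. By part i), it is optimal among fixed schedules up to an additive constant. If $r\ge T_*^2$, the threshold in part ii) is at least $T_*-25$, so the same is true among all step size rules. For general $r$, the threshold is at least $\frac15\min\{r,T_*\}-21$, which matches the order of the better of the two upper bounds above.

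\subsection{Global optimality in the under-parametrized setting}

Now let $r<r_A$. Write $\Sig=\diag(\Sig_1,\Sig_2)$ with $\Sig_1\in\R^{r\times r}$. Then $\A_r:=\Q\diag(\Sig_1,\mb0)\Q^\top$ is a best rank-$r$ approximation of $\A$. Fix any $\rho\in(0,1]$ and $\kappa_r$ with
\[
\sigma_{r+1}\le\rho\,\sigma_r,\qquad \sigma_r\ge1/\kappa_r .
\]
When the top $r\times r$ block $\W_t$ of $\Z_t$ is invertible, define $\bH_t$ by
\begin{equation}\label{eq.graph}
\Z_t=\begin{bmatrix}\I_r\\ \bH_t\end{bmatrix}\W_t .
\end{equation}
Thus $\X_t\X_t^\top=\A_r$ exactly when $\bH_t=\mb0$ and $\dd(\W_t)=0$. The singular values no longer evolve independently. However, their coupling is of second order in $\bH_t$, with constants free of $\kappa_r$.

\begin{lemma}\label{lem.graph}
Suppose that $\W_t$ is invertible. In both cases below, $\W_{t+1}$ is invertible.
\begin{enumerate}
\item[i)] If $\eta_t=1$, then $\|\bH_{t+1}\|\le\rho\|\bH_t\|$ and $\dd(\W_{t+1})\le\dd(\W_t)+\log(1+\|\bH_t\|^2)$.
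\item[ii)] If $\eta_t\in(0,1)$ and $\|\bH_t\|\le1/2$, then $\|\bH_{t+1}\|\le5\|\bH_t\|$. Moreover, for each singular value $s'$ of $\W_{t+1}$, there is a singular value $s$ of $\W_t$ with $|\log s'-\log f_{\eta_t}(s)|\le2\|\bH_t\|^2$.
\end{enumerate}
\end{lemma}

Unit steps perform subspace iteration. They find the right column space, but they do not correct $\W_t$. The warm-up does, and it is short enough to afford the factor $5$ per step.

\begin{theorem}\label{thm.up}
Let $r<r_A$ and $\rho<1$. Define
\[
L=\tfrac12\log\kappa_r+|\log\xi|+\frac{17\log^2R_m}{1-\rho},\qquad \theta=\frac{\epsilon}{20r},\qquad q=\bigg\lceil\frac{\log(5^{T(L,\theta)}R_m^2/\theta)}{\log(1/\rho)}\bigg\rceil .
\]
Take $q$ unit steps followed by $\mathcal W(L,\theta)$. With probability at least $1-\delta$, the last iterate satisfies $\|\X_T\X_T^\top-\A_r\|_\fro\le\epsilon$. The number of iterations is
\[
T\le\cO\bigg(\frac{\log(mL/(\delta\epsilon))}{\log(1/\rho)}\bigg)+\log_2L+\log_2\log\frac{20r}{\epsilon}+4 .
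\]
\end{theorem}

Only the gap between $\sigma_r$ and $\sigma_{r+1}$ matters, and $\kappa_r$ enters through $\log\log\kappa_r$. The first term vanishes as $\rho\to0$, so the doubly logarithmic complexity is stable under a sufficiently small tail in the spectrum.

\textbf{Constant step sizes.} The schedule in Theorem~\ref{thm.up} needs bounds on $\rho$ and $\kappa_r$. Convergence itself needs neither. Although the objective can increase along the trajectory, the part of $\A$ captured by the column space of $\X_t$ never decreases.

\begin{lemma}\label{lem.mono}
Let $\X_t$ have full column rank and let $\eta_t\in(0,1)$. Then $\X_{t+1}$ has full column rank. If $\bP_t$ denotes the orthogonal projector onto the column space of $\X_t$, then
\[
\tr(\A\bP_{t+1})-\tr(\A\bP_t)\ge\frac{\eta_t\,\|(\I-\bP_t)\A\bP_t\|_\fro^2}{\eta_t+(1-\eta_t)\|\X_t\|^2}.
\]
\end{lemma}

\begin{theorem}\label{thm.const}
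Let $r<r_A$ and $\eta_t\equiv\eta\in(0,1)$. For every $\xi>0$, the iterates $\X_t$ converge almost surely to a global minimizer of \eqref{eq.prob}. If $\rho<1$, then almost surely
\[
\limsup_{t\to\infty}\|\X_t\X_t^\top-\A_r\|_\fro^{1/t}\le\max\{|1-2\eta|,\ 1-\eta(1-\rho)\}.
\]
\end{theorem}

The first assertion requires no eigengap. For comparison, with a constant step \citet[Theorem 2]{li2024} guarantee that $\|\X_t^\top\A^\dagger\X_t-\I_r\|_\fro$ becomes $\cO(\eta r)$. That residual also vanishes at every full-rank saddle point.

\section{Concluding remarks and discussions}

With suitable step sizes, ScaledGD factorizes every PSD matrix of rank at most $r$ in $2\log_2\log(r/\epsilon)+\cO(1)$ iterations. In the regimes of Theorem~\ref{thm.lower}, other step sizes save at most a constant number of iterations. For targets of higher rank, the same iteration finds a global minimizer.

\textbf{Scope.} All statements assume exact arithmetic. Theorem~\ref{thm.lower} concerns the iteration \eqref{eq.sgd}. It does not apply to direct methods, which can factorize an exactly low-rank matrix from one sketch and an $r\times r$ decomposition.

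\textbf{Future directions.} Theorem~\ref{thm.const} does not bound the time spent near saddle points, and we leave open a non-asymptotic version for $r>1$. We also do not know whether the term $\log\log\kappa_r$ in Theorem~\ref{thm.up} is necessary.

\begin{thebibliography}{99}\small
\bibitem[Absil et al.(2005)]{absil2005} P.-A. Absil, R. Mahony and B. Andrews. Convergence of the iterates of descent methods for analytic cost functions. \textit{SIAM J. Optim.}, 2005.
\bibitem[Basu et al.(2006)]{basu2006} S. Basu, R. Pollack and M.-F. Roy. \textit{Algorithms in Real Algebraic Geometry}. Springer, 2nd edition, 2006.
\bibitem[Byers and Xu(2008)]{byers2008} R. Byers and H. Xu. A new scaling for Newton's iteration for the polar decomposition and its backward stability. \textit{SIAM J. Matrix Anal. Appl.}, 2008.
\bibitem[Gawlik and Nakatsukasa(2019)]{gawlik2019} E. S. Gawlik and Y. Nakatsukasa. Approximating the $p$th root by composite rational functions. arXiv:1906.11326, 2019.
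\bibitem[Goldberg and Jerrum(1995)]{goldberg1995} P. Goldberg and M. Jerrum. Bounding the Vapnik--Chervonenkis dimension of concept classes parameterized by real numbers. \textit{Machine Learning}, 1995.
\bibitem[Higham(1986)]{higham1986} N. J. Higham. Computing the polar decomposition---with applications. \textit{SIAM J. Sci. Stat. Comput.}, 1986.
\bibitem[Jedra and Shah(2025)]{jedra2025} Y. Jedra and D. Shah. $k$-SVD with gradient descent. arXiv:2502.00320, 2025.
\bibitem[Jia et al.(2023)]{jia2023} X. Jia, H. Wang, J. Peng, X. Feng and D. Meng. Preconditioning matters: Fast global convergence of non-convex matrix factorization via scaled gradient descent. \textit{NeurIPS}, 2023.
\bibitem[Kenney and Laub(1992)]{kenney1992} C. Kenney and A. J. Laub. On scaling Newton's method for polar decomposition and the matrix sign function. \textit{SIAM J. Matrix Anal. Appl.}, 1992.
\bibitem[Lee et al.(2016)]{lee2016} J. D. Lee, M. Simchowitz, M. I. Jordan and B. Recht. Gradient descent only converges to minimizers. \textit{COLT}, 2016.
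\bibitem[Li et al.(2024)]{li2024} B. Li, L. Zhang, A. Mokhtari and N. He. On the crucial role of initialization for matrix factorization. arXiv:2410.18965, 2024.
\bibitem[Ma et al.(2026)]{ma2026} J. Ma, Y. Huang, Y. Chi and Y. Chen. Preconditioning benefits of spectral orthogonalization in Muon. arXiv:2601.13474, 2026.
\bibitem[Matou\v{s}ek(2002)]{matousek2002} J. Matou\v{s}ek. \textit{Lectures on Discrete Geometry}. Springer, 2002.
\bibitem[Nakatsukasa and Freund(2016)]{nakatsukasa2016} Y. Nakatsukasa and R. W. Freund. Computing fundamental matrix decompositions accurately via the matrix sign function in two iterations: The power of Zolotarev's functions. \textit{SIAM Review}, 2016.
\bibitem[Newman(1964)]{newman1964} D. J. Newman. Rational approximation to $|x|$. \textit{Michigan Math. J.}, 1964.
\bibitem[Ninomiya(1970)]{ninomiya1970} I. Ninomiya. Best rational starting approximations and improved Newton iteration for the square root. \textit{Math. Comp.}, 1970.
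\bibitem[Rutishauser(1963)]{rutishauser1963} H. Rutishauser. Betrachtungen zur Quadratwurzeliteration. \textit{Monatsh. Math.}, 1963.
\bibitem[Tong et al.(2021)]{tong2021} T. Tong, C. Ma and Y. Chi. Accelerating ill-conditioned low-rank matrix estimation via scaled gradient descent. \textit{JMLR}, 2021.
\bibitem[Xu et al.(2023)]{xu2023} X. Xu, Y. Shen, Y. Chi and C. Ma. The power of preconditioning in overparameterized low-rank matrix sensing. \textit{ICML}, 2023.
\end{thebibliography}

\appendix

\section{Missing proofs for the exact- and over-parametrized settings}

\subsection{Proof of Lemma \ref{lem.scalar}}
\begin{proof}
We have $f_\eta(1)=1$ and
\begin{equation}\label{eq.logder}
\frac{d}{dy}\log f_\eta(e^y)=\frac{(1-\eta)e^y-\eta e^{-y}}{(1-\eta)e^y+\eta e^{-y}}\in[-1,1],
\end{equation}
which proves i).

For ii), first consider the warm-up alone. Its first map $f_{1/2}$ sends $[e^{-L},e^L]$ into $[1,\ell_1]$. For $t\ge1$, the function $f_{\eta_t}(z)=(z+\ell_t/z)/(1+\ell_t)$ is convex on $(0,\infty)$, equals $1$ at $z=1$ and at $z=\ell_t$, and has minimum value $\ell_{t+1}$. By induction, $F_t$ maps $[e^{-L},e^L]$ into the interval with endpoints $1$ and $\ell_t$, for each $t\ge1$.

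Put $a_t=|\log\ell_t|$. Then $a_1=L$, and for $t\ge1$,
\[
a_{t+1}=\log\cosh(a_t/2)\le\min\{a_t/2,\ a_t^2/8\}.
\]
The first bound gives $a_j\le1$ for $j=1+\lceil\log_2L\rceil$. The second gives $a_{j+1}\le1/8\le e^{-2}$, and then $a_{j+k}\le e^{-2^k}$ for all $k\ge1$. Hence $a_{T(L,\theta)}\le\theta$, which is \eqref{eq.scalar} for $|\log z|\le L$. The Lipschitz property extends it to all $z>0$. Finally, by i), additional steps before or after the block do not increase $|\log z|$.
\end{proof}

\subsection{Proof of Lemma \ref{lem.decouple}}
\begin{proof}
Suppose that $\Z_j$ has full row rank. Then
\[
(\X_j^\dagger)^\top=\Q(\Sig^{1/2}\Z_j\Z_j^\top\Sig^{1/2})^{-1}\Sig^{1/2}\Z_j=\Q\Sig^{-1/2}(\Z_j\Z_j^\top)^{-1}\Z_j .
\]
So \eqref{eq.sgd} becomes $\Z_{j+1}=(1-\eta_j)\Z_j+\eta_j(\Z_j\Z_j^\top)^{-1}\Z_j$, and the formula for $\Z_t$ follows by induction.

Let $\mb u_i,\mb v_i$ be the columns of $\bU,\V$, and let $\mb w_i=\Sig^{1/2}\mb u_i$. Since $\bU$ is square and orthogonal,
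\[
\X_t\X_t^\top-\A=\Q\Big(\sum_i\big(F_t(s_i)^2-1\big)\mb w_i\mb w_i^\top\Big)\Q^\top .
\]
We have $\|\mb w_i\|\le1$ because $\sigma_1=1$. Also, $\Gam\Gam^\dagger=\I$ gives $\Sig^{1/2}=\Z_0\Gam^\dagger$. Thus $\mb w_i^\top=s_i\mb v_i^\top\Gam^\dagger$, and $\|\mb w_i\|\le s_i\|\Gam^\dagger\|$. The triangle inequality yields \eqref{eq.weighted}.
\end{proof}

\subsection{Proof of Theorem \ref{thm.main}}
\begin{proof}
Let $R=R_re^{|\log\xi|}$ and $\theta=\epsilon/(4r)$. The matrix $\Gam/\xi$ is standard Gaussian. By Lemma~\ref{lem.gauss}, with probability at least $1-\delta$, $\Gam$ has full row rank and $\|\Gam\|,\|\Gam^\dagger\|\le R$. On this event, $1/(R\sqrt\kappa)\le s_i\le R\le e^{L_*}$ for all $i$.

\textbf{Step 1. A sufficient scalar condition.} Suppose that
\begin{equation}\label{eq.suff}
|\log F_t(z)|\le(|\log z|-L_*)_++\theta\qquad\text{for all }z>0 .
\end{equation}
We show that each term of \eqref{eq.weighted} is at most $\epsilon/r$, using $|x^2-1|\le e^{2|\log x|}-1$ for $x>0$. If $s_i\ge e^{-L_*}$, the term is at most $e^{2\theta}-1\le4\theta=\epsilon/r$. If $s_i<e^{-L_*}$, then $e^{L_*}<R\sqrt\kappa$, so the minimum in the definition of $L_*$ equals $3r/\epsilon$. The term is then at most
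\[
R^2s_i^2\exp\big(2\log(1/s_i)-2L_*+2\theta\big)=R^2e^{-2L_*}e^{2\theta}=\frac{e^{2\theta}\epsilon}{3r}\le\frac\epsilon r .
\]

\textbf{Step 2. The three schedules.} In case i), \eqref{eq.suff} follows from Lemma~\ref{lem.scalar}.

In case ii), let $\bar L=\max\{L_*,\log(4r/\epsilon),2\}$, and let $j$ be the first index with $L_j\ge\bar L$. Then $2^j\le2\log_2\bar L$. Block $j$ ends after $\sum_{i=0}^j(1+2^{i+1})\le5\cdot2^j\le10\log_2\bar L$ steps. Lemma~\ref{lem.scalar} gives \eqref{eq.suff} from then on.

In case iii), let $K=e^{L_*}$, $z\in[1/K,K]$ and $u_t=|F_t(z)-1|/(F_t(z)+1)$. Direct substitution shows that $u_{t+1}=u_t^2$, and $u_0\le(K-1)/(K+1)\le e^{-1/K}$. For the stated $t$, we get $u_t\le e^{-2^t/K}\le\theta/4$. Hence $|\log F_t(z)|=\log\frac{1+u_t}{1-u_t}\le4u_t\le\theta$. Lemma~\ref{lem.scalar} i) extends this to \eqref{eq.suff}.
\end{proof}

\subsection{Proof of Theorem \ref{thm.lower}}
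\begin{proof}
Let $\Lambda=\log(1/\epsilon)$, so that $\Lambda^2=2^{T_*}$. Take $k=1$ for part i), and $k=\min\{r-1,\lceil T_*^2\rceil\}$ for part ii). We assume throughout that $\Lambda$ exceeds a large absolute constant, and we use $R_j$ with $\delta=0.01$. Fix $T\le T_*$ and put $n=2^T$. Call $p=(\xi,\eta_0,\dots,\eta_{T-1})$ \textit{successful} if it gives $\|\X_T\X_T^\top-\A\|_\fro\le\epsilon$.

\textbf{Step 1. A random target.} Let $w=\Lambda/(16k)$. Independently of each other and of $\Om_0$, draw $x_i$ uniformly from
\[
[\Lambda/8+(2i-1)w,\ \Lambda/8+2iw]\subset[\Lambda/8,\Lambda/4],\qquad i=1,\dots,k .
\]
Set $\Del=\diag(e^{-x_i})$ and $\Sig^{1/2}=\diag(\I_{r-k},\Del)$, and fix any $\Q$ with orthonormal columns. Then $\A\in\mathcal A$ and $\sigma_r\ge\sqrt\epsilon$. By Fubini's theorem, it suffices to bound the probability of success by $0.1$ for this random target.

\textbf{Step 2. Location of the singular values.} Let $\bG=\Q^\top\Om_0\in\R^{r\times r}$. Gram--Schmidt on its rows gives $\bG=\bL\mb O$, where $\mb O$ is orthogonal and $\bL$ is lower triangular with positive diagonal. Partition $\bL$ into blocks of sizes $r-k$ and $k$. The block $\bL_{22}$ comes from projecting the last $k$ rows onto the orthogonal complement of the others. It is therefore distributed as the triangular factor of a $k\times k$ standard Gaussian matrix. By Lemma~\ref{lem.gauss}, with probability at least $0.98$,
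\[
\|\bL\|,\|\bL^{-1}\|\le R_r,\qquad \|\bL_{22}\|,\|\bL_{22}^{-1}\|\le R_k .
\]
Fix such a $\bG$. Let $\D=\diag(d_1,\dots,d_k)$ be the diagonal of $\bL_{22}$, so that $|\log d_i|\le\log R_k<w/2$. We have
\[
\Sig^{1/2}\bL=(\I+\E)\diag(\bL_{11},\Del\D),\qquad
\E=\begin{bmatrix}\mb0&\mb0\\ \Del\bL_{21}\bL_{11}^{-1}&\ \Del(\bL_{22}-\D)\Del^{-1}\D^{-1}\end{bmatrix}.
\]
Since $x_i-x_j\ge w$ for $i>j$,
\[
\|\E\|\le e^{-\Lambda/8}R_r^2+e^{-w}\sqrt k\,R_k^2\le\frac1{4\Lambda}.
\]
The last step uses $R_r^2=\cO(e^{3\Lambda/32})$ and $k=\cO(\log^2\Lambda)$.

Put $y_i=\log d_i-x_i$. Multiplication by $\I+\E$ changes each ordered singular value by a factor in $[1-\|\E\|,1+\|\E\|]$. So for each $i\le k$, there is a singular value $z_i$ of $\Sig^{1/2}\bG$ with
\begin{equation}\label{eq.close}
|\log z_i-y_i|\le1/(2\Lambda).
\end{equation}
Given $\bG$, the $y_i$ are independent and uniform on disjoint intervals $\mathcal J_i\subset[-\Lambda/2,-\Lambda/16]$ of length $w$. For any fixed measurable set $\mathcal M$, the AM--GM inequality gives
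\begin{equation}\label{eq.amgm}
\mathbb P(y_1,\dots,y_k\in\mathcal M\mid\bG)=\prod_{i=1}^k\frac{|\mathcal M\cap\mathcal J_i|}{w}\le\Big(\frac{|\mathcal M|}{kw}\Big)^k=\Big(\frac{16|\mathcal M|}{\Lambda}\Big)^k .
\end{equation}

\textbf{Step 3. Each $p$ is accurate only on a small set.} Define polynomials in $s$ and $p$ by
\[
N_0=\xi s,\quad D_0=1,\qquad N_{t+1}=(1-\eta_t)N_t^2+\eta_tD_t^2,\quad D_{t+1}=N_tD_t .
\]
Then $F_t(\xi s)=N_t/D_t$ with $D_t\neq0$, wherever the composition is defined. By induction, $N_T$ and $D_T$ have degree at most $n$ in $s$, and total degree at most $2n-1$ in $p$. One of them is even in $s$ and the other is odd. Let
\[
P_p(s)=(N_T^2-D_T^2)^2-2\epsilon D_T^4,\qquad \mathcal E_p=\{y:P_p(e^y)<0\}.
\]
Lemma~\ref{lem.newman} with $\tau=\sqrt{2\epsilon}\le e^{-\Lambda/4}$ shows that $|\mathcal E_p|\le20n/\Lambda$.

Suppose that $p$ is successful. Then $\rank(\X_T)=r$, because $\sigma_r>\epsilon$. By \eqref{eq.sgd}, the row space of $\X_{t+1}$ is contained in that of $\X_t$, so all earlier iterates also have rank $r$. Applying Lemma~\ref{lem.decouple} inductively, no scalar iterate vanishes, and $F_T(\xi z_i)^2$ is an eigenvalue of $\Z_T\Z_T^\top$. Hence
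\[
|F_T(\xi z_i)^2-1|\le\|\Z_T\Z_T^\top-\I\|\le\epsilon/\sigma_r\le\sqrt\epsilon .
\]
Thus success implies $\log z_i\in\mathcal E_p$ for all $i\le k$.

\textbf{Step 4. A finite family of covers.} Divide $(-\Lambda,0]$ into $\lceil\Lambda^2\rceil$ cells $(a,b]$ of equal length $h\in[1/(2\Lambda),1/\Lambda]$. Let $V_p(y)$ be the number of sign changes in
\[
P_p(e^y),\ P_p'(e^y),\ \dots,\ P_p^{(4n)}(e^y),
\]
after deleting zeros. \textit{Mark} the cell $(a,b]$ if $V_p(a)\ne V_p(b)$ or $P_p(e^b)<0$. If $P_p\equiv0$, then $\mathcal E_p$ is empty and no cell is marked.

Otherwise, the Budan--Fourier theorem \citep[Chapter 2]{basu2006} states that $P_p$ has at most $V_p(a)-V_p(b)$ roots in $(e^a,e^b]$. In particular, $V_p$ is nonincreasing, so at most $4n$ cells have $V_p(a)\ne V_p(b)$. On every other cell, $P_p(e^y)$ has no zero. Such a cell is either marked and contained in $\mathcal E_p$, or unmarked and disjoint from it. The marked cells therefore cover $\mathcal E_p\cap(-\Lambda,0]$, and their total length is at most $4nh+|\mathcal E_p|\le24n/\Lambda$.

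Let $\mathcal M_p$ be the closed $h$-neighborhood of the marked cells, so that $|\mathcal M_p|\le72n/\Lambda$. By \eqref{eq.close}, success of $p$ implies $y_1,\dots,y_k\in\mathcal M_p$. By \eqref{eq.amgm}, for each fixed $p$,
\begin{equation}\label{eq.single}
\mathbb P(y_1,\dots,y_k\in\mathcal M_p\mid\bG)\le(1152\,n/\Lambda^2)^k\le2^{k(T+11-T_*)} .
\end{equation}
In part i), the probability of success is thus at most $0.02+2^{-5}<0.1$, as required.

\textbf{Step 5. Counting the covers.} For part ii), take $T=\lfloor rT_*/(r+4T_*)\rfloor-20$. If $T<1$, the claim is vacuous. Otherwise it suffices to treat this $T$, since shorter sequences can be padded with zero steps.

The set $\mathcal M_p$ is determined by the signs of $M=(\lceil\Lambda^2\rceil+1)(4n+1)$ polynomials in $p\in\R^{T+1}$. They have degree at most $8n$, and depend on neither $\A$ nor $\bG$. For $M\ge v\ge2$, any $M$ real polynomials of degree at most $d$ in $v$ variables realize at most $(50dM/v)^v$ sign vectors in $\{-,0,+\}^M$ \citep[Theorem 6.2.1]{matousek2002}. Since $n\le\Lambda^2$, we have $400nM=\cO(\Lambda^6)$. So the number of distinct sets $\mathcal M_p$ is at most $\Lambda^{8(T+1)}=2^{4T_*(T+1)}$.

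By \eqref{eq.single} and a union bound, the conditional probability that some $p$ is successful is at most
\[
2^{(T+1)(k+4T_*)-k(T_*-10)} .
\]
This is at most $2^{-5k}$ provided that $T+1\le k(T_*-15)/(k+4T_*)$. With $\phi(x)=xT_*/(x+4T_*)$, it is enough to have $T+1\le\phi(k)-15$. If $k=r-1$, then $\phi(k)\ge\phi(r)-1/4$, because $\phi'\le1/4$ on $[0,\infty)$. If $k\ge T_*^2$, then $\phi(k)\ge T_*-4\ge\phi(r)-4$. In both cases $T+1\le\phi(r)-19\le\phi(k)-15$. The total probability of success is again at most $0.02+2^{-5}<0.1$.
\end{proof}

\section{Missing proofs for the under-parametrized setting}

\subsection{Proof of Lemma \ref{lem.graph}}
\begin{proof}
We drop the index $t$ and write $+$ for $t+1$. Since $\Z$ has full column rank, \eqref{eq.sgd} reads $\Z_+=(1-\eta)\Z+\eta\Sig\Z(\Z^\top\Sig\Z)^{-1}$. Define
\[
\bH'=\Sig_2\bH\Sig_1^{-1},\qquad \J=\Sig_1(\Sig_1+\bH^\top\Sig_2\bH)^{-1}.
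\]
Substituting \eqref{eq.graph} gives
\begin{equation}\label{eq.graphstep}
\Z_+=(1-\eta)\begin{bmatrix}\I\\ \bH\end{bmatrix}\W+\eta\begin{bmatrix}\I\\ \bH'\end{bmatrix}\J\W^{-\top}.
\end{equation}
We have $\I-\J=\bH^\top\Sig_2\bH(\Sig_1+\bH^\top\Sig_2\bH)^{-1}$ and $\J^{-1}-\I=\bH^\top\bH'$. Therefore, whatever the size of $\bH$,
\[
\|\bH'\|\le\rho\|\bH\|,\qquad\|\J-\I\|\le\|\bH\|^2,\qquad\|\J^{-1}-\I\|\le\|\bH\|^2 .
\]
For $\eta=1$, we get $\bH_+=\bH'$ and $\W_+=\J\W^{-\top}$, which proves i).

For ii), let $\overline\W=(1-\eta)\W+\eta\W^{-\top}$. Its singular values are the numbers $f_\eta(\sigma_i(\W))$. Put
\[
\Th=\eta\W^{-\top}\overline\W^{-1}=\eta\big((1-\eta)\W\W^\top+\eta\I\big)^{-1},\qquad \E=(\J-\I)\Th .
\]
Then $\|\Th\|\le1$ and $\|\E\|\le\|\bH\|^2\le1/4$. The top block of \eqref{eq.graphstep} is $\W_+=(\I+\E)\overline\W$. This proves invertibility, and also the claim on singular values, since $|\log(1\pm\|\E\|)|\le2\|\bH\|^2$.

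The bottom block equals $\bH\W_++\eta(\bH'-\bH)\J\W^{-\top}$. Multiplying on the right by $\W_+^{-1}$, we obtain
\begin{equation}\label{eq.Hstep}
\bH_+=\bH+(\bH'-\bH)\J\Th(\I+\E)^{-1}.
\end{equation}
Hence $\|\bH_+\|\le(1+2\cdot\frac54\cdot\frac43)\|\bH\|\le5\|\bH\|$.
\end{proof}

\subsection{Proof of Theorem \ref{thm.up}}
\begin{proof}
Write $R=R_m\ge e$ and $T'=T(L,\theta)$. Split $\bG=\Gam/\xi$ into its top $r\times r$ block $\bG_1$ and the remaining rows $\bG_2$. By Lemma~\ref{lem.gauss}, with probability at least $1-\delta$, we have $\|\bG\|,\|\bG_1^{-1}\|\le R$. Since $\W_0=\xi\Sig_1^{1/2}\bG_1$ and $\bH_0=\Sig_2^{1/2}\bG_2\bG_1^{-1}\Sig_1^{-1/2}$,
\[
\dd(\W_0)\le\tfrac12\log\kappa_r+|\log\xi|+\log R,\qquad\|\bH_0\|\le R^2 .
\]

\textbf{Step 1. Unit steps.} Lemma~\ref{lem.graph} i) gives $\|\bH_t\|\le\rho^tR^2$ for $t\le q$, so $\|\bH_q\|\le5^{-T'}\theta$. Let $t_1=\lceil2\log R/(1-\rho)\rceil\le3\log R/(1-\rho)$. Then $\rho^{2t_1}R^4\le1$, and
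\[
\sum_{t\ge0}\log(1+\rho^{2t}R^4)\le5t_1\log R+\frac1{1-\rho}\le\frac{16\log^2R}{1-\rho}.
\]
The same lemma therefore gives $\dd(\W_q)\le L$.

\textbf{Step 2. Warm-up.} By induction, Lemma~\ref{lem.graph} ii) applies at each warm-up step, and $\|\bH_{q+j}\|\le5^{j-T'}\theta$ for $0\le j\le T'$. Let $F$ be the composition of the warm-up maps, and let $s'$ be a singular value of $\W_T$. Trace $s'$ backward with Lemma~\ref{lem.graph} ii) to a singular value $s$ of $\W_q$. By Lemma~\ref{lem.scalar} i), the errors add up without amplification:
\[
|\log s'-\log F(s)|\le2\sum_{j<T'}25^{j-T'}\theta^2\le\theta .
\]
Lemma~\ref{lem.scalar} ii) gives $|\log F(s)|\le\theta$. Thus $\dd(\W_T)\le2\theta$ and $\|\bH_T\|\le\theta$.

\textbf{Step 3. Error.} The matrix $\X_t\X_t^\top-\A_r$ has rank at most $2r$, and its spectral norm is at most $\|\Z_t\Z_t^\top-\diag(\I_r,\mb0)\|$. By \eqref{eq.graph},
\begin{equation}\label{eq.uperr}
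\|\X_t\X_t^\top-\A_r\|_\fro\le\sqrt{2r}\Big(e^{2\dd(\W_t)}-1+\big(2\|\bH_t\|+\|\bH_t\|^2\big)e^{2\dd(\W_t)}\Big).
\end{equation}
At $t=T$, since $\theta\le1/20$, the right side is at most $9\sqrt{2r}\,\theta\le\epsilon$. The bound on $T=q+T'$ follows from $T'\le\log_2L+\log_2\log(1/\theta)+3$.
\end{proof}

\subsection{Proof of Lemma \ref{lem.mono}}
\begin{proof}
Write $\X_t=\V\bC$, where $[\V,\N]$ is orthogonal and $\bC\in\R^{r\times r}$ is invertible. Let $\A_{11}=\V^\top\A\V$, $\A_{21}=\A_{12}^\top=\N^\top\A\V$ and $\A_{22}=\N^\top\A\N$. With $\eta=\eta_t$, define
\[
\bS=\A_{11}+\tfrac{1-\eta}{\eta}\bC\bC^\top\succ\mb0,\qquad\K=\A_{21}\bS^{-1}.
\]
Then $\X_{t+1}=(1-\eta)\V\bC+\eta\A\V\bC^{-\top}=\eta(\V+\N\K)\bS\bC^{-\top}$ has full column rank. The orthogonal complement of its column space is spanned by $\widetilde\N=\N-\V\K^\top$, and $\widetilde\N^\top\widetilde\N=\I+\K\K^\top\succeq\I$. Since $\A_{11}\preceq\bS$,
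\[
\mb0\preceq\widetilde\N^\top\A\widetilde\N=\A_{22}-2\A_{21}\bS^{-1}\A_{12}+\K\A_{11}\K^\top\preceq\A_{22}-\A_{21}\bS^{-1}\A_{12}.
\]
It follows that
\[
\tr\big(\A(\I-\bP_{t+1})\big)=\tr\big((\widetilde\N^\top\widetilde\N)^{-1}\widetilde\N^\top\A\widetilde\N\big)\le\tr(\widetilde\N^\top\A\widetilde\N)\le\tr(\A_{22})-\frac{\|\A_{21}\|_\fro^2}{\|\bS\|}.
\]
To conclude, note that $\tr(\A_{22})=\tr(\A(\I-\bP_t))$, that $\|\A_{21}\|_\fro=\|(\I-\bP_t)\A\bP_t\|_\fro$, and that $\|\bS\|\le1+\frac{1-\eta}{\eta}\|\X_t\|^2$.
\end{proof}

\subsection{Proof of Theorem \ref{thm.const}}
\begin{proof}
By restricting to the column space of $\A$, we may assume that $m=r_A$ and $\A=\Sig\succ\mb0$. Then $\X_0$ has a Lebesgue density, and it has full column rank almost surely. By Lemma~\ref{lem.mono}, the map $\Phi(\X)=(1-\eta)\X+\eta\A\X(\X^\top\X)^{-1}$ sends the open set of full-rank matrices into itself. We keep the notation of the previous proof. In Steps 1--3, constants may depend on $\A$, $\eta$ and $\X_0$, but not on $t$.

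\textbf{Step 1. Compactness.} As in \citet{li2024}, the matrix $\B_t=\X_t^\top\A^{-1}\X_t$ satisfies
\begin{equation}\label{eq.B}
\B_{t+1}=(1-\eta)^2\B_t+2\eta(1-\eta)\I+\eta^2\bC^{-1}\A_{11}\bC^{-\top}\succeq2\eta(1-\eta)\I .
\end{equation}
Since $\X_t^\top\X_t\succeq\sigma_{r_A}\B_t$, there is $c>0$ with $\sigma_r(\X_t)\ge c$ for all $t$. Then $\|\X_{t+1}\|\le(1-\eta)\|\X_t\|+\eta/c$. So the iterates stay in a compact set of full-rank matrices.

\textbf{Step 2. The subspace residuals are summable.} Let $g_t=\|(\I-\bP_t)\A\bP_t\|_\fro$. The function $\psi(\bP)=\tr(\A\bP)$ is real analytic on the compact manifold of rank-$r$ orthogonal projectors, and its Riemannian gradient at $\bP_t$ has norm $\sqrt2\,g_t$. By Lemma~\ref{lem.mono} and Step 1, $\psi(\bP_t)$ increases to a limit $\psi_\infty$. Moreover, $u_t=\psi_\infty-\psi(\bP_t)$ satisfies $u_t-u_{t+1}\ge c_1g_t^2$ for some $c_1>0$.

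The \L{}ojasiewicz inequality \citep[see][]{absil2005} states that near any point $\bar\bP$, a real analytic function satisfies $\|\operatorname{grad}\psi\|\ge c_2|\psi-\psi(\bar\bP)|^\alpha$ for some $c_2>0$ and $\alpha\in(0,1)$. Cover the compact set $\{\psi=\psi_\infty\}$ by finitely many such neighborhoods. This gives $c_3>0$ and $\alpha\in(0,1)$ with $g_t\ge c_3u_t^\alpha$ for all large $t$. If $u_t>0$, concavity yields
\[
u_t^{1-\alpha}-u_{t+1}^{1-\alpha}\ge(1-\alpha)u_t^{-\alpha}c_1g_t^2\ge(1-\alpha)c_1c_3\,g_t .
\]
If $u_t=0$, then $g_j=0$ for all $j\ge t$. In either case $\sum_tg_t<\infty$.

\textbf{Step 3. The iterates converge.} By the Schur complement formula,
\[
\B_t^{-1}=\bC^{-1}(\A_{11}-\A_{12}\A_{22}^{-1}\A_{21})\bC^{-\top}=\bC^{-1}\A_{11}\bC^{-\top}+\cO(g_t^2).
\]
So \eqref{eq.B} gives $\B_{t+1}=f_\eta(\B_t^{1/2})^2+\cO(g_t^2)$. The eigenvalues of $\B_t$ stay in a compact subset of $(0,\infty)$. On any bounded interval, the derivative \eqref{eq.logder} is bounded in modulus by some $\gamma<1$. By Weyl's inequality, $\dd(\B_{t+1})\le\gamma\,\dd(\B_t)+\cO(g_t^2)$, and hence $\sum_t\dd(\B_t)<\infty$. Now
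\[
\X_{t+1}-\X_t=\eta\X_t(\bC^{-1}\A_{11}\bC^{-\top}-\I)+\eta\N\A_{21}\bC^{-\top}=\cO(\dd(\B_t)+g_t)
\]
is summable. Therefore $\X_t$ converges to a full-rank fixed point of $\Phi$.

\textbf{Step 4. Non-optimal limits have probability zero.} Let $\bar\X=\sum_{j=1}^r\sqrt{\mu_j}\,\mb u_j\mb v_j^\top$ be an SVD of a full-rank fixed point. The identity $\A\bar\X=\bar\X\bar\X^\top\bar\X$ says that $\A\mb u_j=\mu_j\mb u_j$. Suppose that $\bar\X$ is not a global minimizer. By the Eckart--Young theorem, $\A$ has an eigenvector $\mb u$ orthogonal to all $\mb u_i$, with eigenvalue $\mu>\mu_j$ for some $j$. The derivative of $\X^\top\X$ at $\bar\X$ in the direction $\mb u\mb v_j^\top$ vanishes. So this direction is an eigenvector of the Jacobian $\mathrm D\Phi(\bar\X)$, with eigenvalue $1-\eta+\eta\mu/\mu_j>1$.

The Jacobian can be singular, so we give the usual cone argument directly. Split the space as $\mathcal E^u\oplus\mathcal E^c$, according to the eigenvalues of modulus greater than $1$ and at most $1$. Choose norms on the two parts and numbers $a>b>1$ such that $\mathrm D\Phi(\bar\X)$ expands $\mathcal E^u$ by at least $a$, and has norm at most $b$ on $\mathcal E^c$. Use the maximum of the two norms on the sum. Fix $\tau>0$ with $a-\tau>b+\tau$, and a small open ball $\mathcal U$ around $\bar\X$ on which $\Phi-\mathrm D\Phi(\bar\X)$ is $\tau$-Lipschitz.

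Consider two orbits that stay in $\mathcal U$ forever, with difference $(v^u_t,v^c_t)$. If $\|v_t^u\|>\|v_t^c\|$, then
\[
\|v^u_{t+1}\|\ge(a-\tau)\|v^u_t\|>(b+\tau)\|v^u_t\|\ge\|v^c_{t+1}\| .
\]
The difference would then grow without bound, which is impossible. Hence $\|v^u_0\|\le\|v^c_0\|$. So the points whose orbits stay in $\mathcal U$ form a Lipschitz graph over a subset of $\mathcal E^c$. This graph is a null set, because $\mathcal E^u\ne\{0\}$.

Countably many such balls cover all non-optimal full-rank fixed points. An orbit converging to one of these points eventually enters one of the corresponding null sets. Finally, $\det\mathrm D\Phi$ is a rational function. It is not identically zero, since $\mathrm D\Phi(\lambda\X)$ tends to $(1-\eta)$ times the identity as $\lambda\to\infty$. Thus $\Phi$ is a local diffeomorphism off a null set, and preimages of null sets under $\Phi$ and its iterates are null. This proves that the limit is almost surely a global minimizer.

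\textbf{Step 5. Rate.} If $\rho<1$, every global minimizer satisfies $\X\X^\top=\A_r$. So \eqref{eq.graph} is defined for large $t$, with $\bH_t\to\mb0$ and $\W_t\W_t^\top\to\I$. In \eqref{eq.Hstep}, we then have $\J\Th(\I+\E)^{-1}\to\eta\I$, which gives
\[
\|\bH_{t+1}\|\le\big(1-\eta+\eta\rho+o(1)\big)\|\bH_t\| .
\]
The derivative \eqref{eq.logder} equals $1-2\eta$ at $y=0$. By Lemma~\ref{lem.graph} ii),
\[
\dd(\W_{t+1})\le\big(|1-2\eta|+o(1)\big)\dd(\W_t)+2\|\bH_t\|^2 .
\]
These two recursions and \eqref{eq.uperr} give the stated rate.
\end{proof}

\section{Other useful lemmas}

\begin{lemma}\label{lem.gauss}
Let $\bG\in\R^{a\times b}$ be standard Gaussian with $a,b\le j$. Each of the events $\|\bG\|>R_j$ and $\sigma_{\min\{a,b\}}(\bG)<1/R_j$ has probability at most $\delta/2$.
\end{lemma}
\begin{proof}
The first claim follows from $\mathbb E\|\bG\|_\fro^2\le j^2$ and Markov's inequality. For the second, assume $a\le b$ by transposing. Let $h_i$ be the distance from row $i$ to the span of the other rows, so that $\|\bG^\dagger\|_\fro^2=\sum_ih_i^{-2}$ almost surely. Given the other rows, $h_i$ dominates the modulus of a standard Gaussian variable. Hence $\mathbb P(h_i\le\delta/(2j))\le\delta/(2j)$. With probability at least $1-\delta/2$, none of these events occurs, and then $\|\bG^\dagger\|\le2j^{3/2}/\delta$.
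\end{proof}

\begin{lemma}[{after \citealp{newman1964}}]\label{lem.newman}
Let $N$ and $D$ be real polynomials of degree at most $n$, one even and the other odd. For $\tau\in(0,1)$,
\[
\Big|\Big\{y\in\R:\ D(e^y)\ne0,\ \big|N(e^y)^2/D(e^y)^2-1\big|\le\tau\Big\}\Big|\le\frac{\pi^2n}{2\log(1/\tau)} .
\]
\end{lemma}
\begin{proof}
We may assume $D\not\equiv0$. By parity, $g=N+D$ is a nonzero polynomial, and $|g(-s)|=|N(s)-D(s)|$. Let $F=N/D$. At a point $s=e^y$ with $y$ in the given set,
\[
\bigg|\log\Big|\frac{g(s)}{g(-s)}\Big|\bigg|=\log\frac{|F(s)|+1}{\big||F(s)|-1\big|}\ge\log\frac1{|F(s)^2-1|}\ge\log\frac1\tau .
\]
On the other hand, $|g(s)/g(-s)|$ is a product of at most $n$ factors $|s-a|/|s+a|$, one for each nonzero complex root $a$ of $g$. Each factor satisfies
\[
\int_0^\infty\bigg|\log\Big|\frac{s-a}{s+a}\Big|\bigg|\frac{ds}s\le\int_0^\infty\log\frac{s+|a|}{\big|s-|a|\big|}\,\frac{ds}s=2\int_0^1\log\frac{1+u}{1-u}\,\frac{du}u=\frac{\pi^2}2 .
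\]
The claim follows from Markov's inequality for the measure $ds/s=dy$.
\end{proof}

\end{document}
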